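# A SHORT PROOF OF THE FEICHTINGER–GRÖCHENIG IRREGULAR SAMPLING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feichtinger and Gröchenig proved that a multivariate band-limited function is recovered from sufficiently dense irregular samples by a stable iteration. Their theorem concerns solid Banach function spaces that are convolution modules over a polynomially weighted $L^1$-algebra. This paper gives a short proof in the same generality. The low-pass filter is written as a convolution with $e^{-|x|}$, and the required approximation estimate then follows from the triangle inequality. No amalgam spaces, maximal functions, oscillations, or estimates of derivatives are needed. The sampling density depends only on the filter. If the filters are Schwartz functions chosen in advance for the spectrum, one density and one algorithm serve all these spaces. The same argument gives expansions in translates of a band-limited function of the algebra whose Fourier transform has no zero on the spectrum. Three inaccuracies in the original formulation are corrected.

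**Key words.** irregular sampling, iterative reconstruction, band-limited functions, solid function spaces, exponential kernel

**AMS subject classifications.** 94A20, 42B35, 46E30

## 1. Introduction

The cardinal series recovers a band-limited function from its values on a fine lattice. For sampling sets without lattice structure, Feichtinger and Gröchenig [FG1] replaced this series by an iteration. One forms a crude approximation from the samples, smooths it with a low-pass filter, and treats the error in the same way. Their general sampling theorem [FG1, Thm. 3.1] states that this procedure converges in every dimension and for a large class of norms, once the samples are dense enough.

In this paper that theorem is deduced from an elementary property of the function $e^{-|x|}$.

**1.1. The requirements for a proof.** Let $\Psi=(\psi_i)$ be a nonnegative partition of unity such that $\psi_i$ vanishes outside the ball of radius $\delta$ about the sampling point $x_i$. Put $Sp_\Psi f=\sum_i f(x_i)\psi_i$. Given a band-limited filter $h$, one step of the algorithm is

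$$T\phi=\phi*h-Sp_\Psi(\phi*h).$$

If $f*h=f$, then $Sp_\Psi f=f-Tf$. Hence $f=\sum_nT^nSp_\Psi f$ as soon as the powers of $T$ decay. A proof of the full theorem must establish this decay

1. in every solid space of the class, including weighted $L^1$ and $L^\infty$;
2. for measurable partitions of unity, without separation of the sampling points;
3. for every band-limited filter in the weighted $L^1$-algebra, whether or not it decreases rapidly.

**1.2. The approach of this paper.** By the triangle inequality, $E(x)=e^{-|x|}$ changes by a factor between $e^{-\delta}$ and $e^{\delta}$ over a distance $\delta$. So $Sp_\Psi$ reproduces every translate of $E$ with *relative* error at most $e^\delta-1$.

The Fourier transform of $E$ is smooth and has no zeros. A band-limited filter is therefore a superposition $h=k*E$ of such translates, and it follows that

$$|T\phi|\le(e^\delta-1)\,|\phi|*|k|*E. \tag{1.1}$$

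The kernel $|k|*E$ is independent of $\delta$ and $\Psi$, and the small factor is explicit. It remains only to sum a geometric series.

**1.3. Review of the literature.** The proof in [FG1] uses two Wiener amalgam spaces, a convolution relation between them, a Bernstein inequality for the local maximal function of the gradient, and three inductions that identify the limit. Related treatments are [FG2] and, for locally compact abelian groups, [FP]. The recent survey [F, §7] also presents the subject through amalgams. In $L^2$, Gröchenig [Gr2] obtained explicit densities from the inequalities of Wirtinger and Bernstein and from Taylor expansion.

The shortest earlier route that I know uses the oscillation

$$\operatorname{osc}_\delta h(x)=\sup_{|z|\le\delta}|h(x+z)-h(x)|$$

and the bound $|T\phi|\le|\phi|*\operatorname{osc}_\delta h$; see [Gr1], [FG2], [AF], [FüG], [NS]. It leaves two things to verify:

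- The oscillation must lie in the weighted $L^1$-algebra. For a general band-limited filter this is shown with a second reproducing formula and a local maximal function.
- Its norm must tend to zero with $\delta$. This takes a derivative estimate or a limit argument.

In the unweighted setting of [FüG, Thm. 3.8] the first property is assumed and the second is proved. In [NS, (1.5)–(1.6)] both are hypotheses on the kernel.

The simplification offered here is that one division of Fourier transforms replaces the oscillation and both verifications. The concluding Neumann series is the usual one. In particular, the analogue of $-T$ for idempotent kernels appears in [NS, (3.4)].

The ingredients have precedents. Kernels with small relative variation on small balls underlie the atomic decompositions of Coifman and Rochberg [CR]. Division of band-limited functions by an auxiliary kernel was used by Donoho and Logan [DL] for large sieve inequalities; see also [HL, §3]. The rescaling that makes the density independent of the weight is an elementary case of the known insensitivity of spectral radii to polynomial weights; see [Gr3]. I have not found the factorization through $e^{-|x|}$ used to prove the sampling theorem.

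**1.4. A short overview.** Section 2 fixes the setting. Section 3 states the sampling theorem, its form for weighted $L^p$-spaces, and the dual expansion theorem. Section 4 contains the proofs. The variants in [FG1, Thms. 3.3–3.5] are not treated.

## 2. Function spaces and operators

We write $\hat f(t)=\int f(x)e^{-2\pi i x\cdot t}\,dx$ and $\operatorname{spec}f=\operatorname{supp}\hat f$. A function with compact spectrum is called *band-limited* and is identified with its continuous representative. For $a\ge0$, let $L^1_a$ be the convolution algebra on $\mathbb R^m$ with norm

$$\|u\|_{1,a}=\int|u(x)|(1+|x|)^a\,dx.$$

**DEFINITION 2.1.** A Banach space $B$ of functions on $\mathbb R^m$ is *admissible of order $a$* if the following hold.

(B1) $B$ is continuously embedded in $L^1_{\rm loc}$.

(B2) $B$ is solid: if $f\in B$, $u$ is measurable, and $|u|\le|f|$ a.e., then $u\in B$ and $\|u\|_B\le\|f\|_B$.

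(B3′) For $f\in B$ and $u\in L^1_a$, the integral $f*u$ converges absolutely a.e., belongs to $B$, and satisfies $\|f*u\|_B\le C_B\|u\|_{1,a}\|f\|_B$.

This class contains the solid BF-spaces of [FG1]. There (B2) is written as a multiplier property but used in the form above. The further axiom of translation invariance will not be needed.

*Example.* Call a positive continuous weight $v$ *moderate* if $v(x+y)\le C_v(1+|x|)^av(y)$ for some $a\ge0$. By Young's inequality, $L^p_v=\{f: fv\in L^p\}$ is then admissible of order $a$ for $1\le p\le\infty$.

By (B2), (B3′), and Fubini's theorem, convolutions of one element of $B$ with several elements of $L^1_a$ may be regrouped freely. Also, for $f\in B$ the function $|f|*(1+|\cdot|)^{-a-m-1}$ is finite at some point, so $f$ is a tempered distribution. Put

$$B^\Omega=\{f\in B:\operatorname{spec}f\subseteq\Omega\}.$$

Two standard rules hold for $f\in B$ and $u\in L^1_a$:

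$$\operatorname{spec}(f*u)\subseteq\operatorname{spec}u, \tag{2.1}$$

$$f*u=f\quad\text{if }\operatorname{spec}f\text{ is compact and }\hat u=1\text{ near }\operatorname{spec}f. \tag{2.2}$$

To check them, use $(f*u)*r=f*(u*r)$ with $\hat r\in C_c^\infty$. For (2.1), take $\hat r$ supported off $\operatorname{spec}u$, so that $u*r=0$. For (2.2), take $\hat r=1$ near $\operatorname{spec}f$ and supported where $\hat u=1$. Then $f*u=f*r*u=f*r=f$.

**DEFINITION 2.2.** Let $X=(x_i)_{i\in I}$ be a countable family in $\mathbb R^m$. A *$\delta$-partition of unity* ($\delta$-PU) for $X$ is a family $\Psi=(\psi_i)_{i\in I}$ of measurable functions with

$$\psi_i\ge0,\qquad\sum_i\psi_i\equiv1,\qquad\psi_i(x)=0\ \text{ for }|x-x_i|>\delta.$$

For continuous $f$ and locally integrable $u$ we set

$$Sp_\Psi f=\sum_if(x_i)\psi_i,\qquad D_\Psi u=\sum_i\langle u,\psi_i\rangle\delta_{x_i},$$

where $\langle u,\psi_i\rangle=\int u\psi_i$ and $\delta_x$ is the point mass at $x$.

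The family $X$ is *$\delta$-dense* if the balls $K_\delta(x_i)$ of radius $\delta$ cover $\mathbb R^m$. It is *relatively separated* if the number of indices $i$ with $x_i$ in a unit ball is uniformly bounded.

## 3. The main results

Throughout, $\Omega\subseteq\mathbb R^m$ is compact and nonempty.

**THEOREM 3.1** (General sampling theorem). *Let $g,h\in L^1$ be band-limited, with $\hat g=1$ on $\Omega$ and $\hat h=1$ on $\operatorname{spec}g$. There is a number $\delta_0(h)>0$, depending only on $h$, with the following property.*

*Suppose that $0<\delta<\delta_0(h)$, that $B$ is admissible of order $a$, and that $g,h\in L^1_a$. Then there are constants $q<1$ and $C$, depending only on $\delta,g,h,a,C_B$, such that the following hold for every $\delta$-PU $\Psi$.*

(i) *For $\phi\in B$, the sequence*

$$\phi_0=\phi,\qquad\phi_{n+1}=\phi_n*h-Sp_\Psi(\phi_n*h) \tag{3.1}$$

*satisfies $\|\phi_n\|_B\le Cq^n\|\phi\|_B$. The formula*

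$$\mathbf B\phi=\Big(\sum_{n=0}^\infty\phi_n\Big)*g \tag{3.2}$$

*defines a linear operator $\mathbf B:B\to B^{\operatorname{spec}g}$ with $\|\mathbf B\phi\|_B\le C\|\phi\|_B$.*

(ii) *If $f\in B^\Omega$, then $\phi=Sp_\Psi f$ belongs to $B$, and*

$$\Big\|f-\sum_{n<N}\phi_n\Big\|_B\le Cq^N\|f\|_B. \tag{3.3}$$

*Hence $\mathbf B(Sp_\Psi f)=f*g$. If $\hat g=1$ near $\Omega$, then $\mathbf B(Sp_\Psi f)=f$ for all $f\in B^\Omega$.*

In particular, we may choose Schwartz functions $g,h$ once for the given $\Omega$, with $\hat g=1$ near $\Omega$, and put $\delta(\Omega)=\delta_0(h)/2$. Then for every $\delta(\Omega)$-PU, the same algorithm gives a bounded left inverse of $Sp_\Psi$ on $B^\Omega$ in all admissible spaces of all orders. The density obtained in the proof of [FG1] depends also on $a$ and $C_B$.

*Remark 3.1.* The statement departs from the wording of [FG1, Thm. 3.1] in three places. Each change is necessary.

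(a) *The range.* The range of $\mathbf B$ is printed there as $B^\Omega$, although the proof gives a larger spectrum. Our proof of (3.3) uses only $f*h=f$. For $B=L^1_a$ it therefore gives $\mathbf B(Sp_\Psi g)=g*g$, whose spectrum is strictly larger than $\Omega$.

A bounded left inverse with values in $B^\Omega$ exists exactly when $B^\Omega$ is complemented in $B$. Indeed, a bounded projection $P$ onto $B^\Omega$ gives the left inverse $\phi\mapsto P\sum_n\phi_n$. Conversely, such a left inverse $\mathbf B'$ gives the bounded projection $\phi\mapsto\mathbf B'Sp_\Psi(\phi*h)$.

(b) *The condition on $g$.* By (ii), formula (3.2) recovers $f$ precisely when $f*g=f$. The condition $\hat g=1$ on $\Omega$ ensures this for $f\in L^1+L^2$, but not in general. Take $m=1$, $\Omega=\{0\}$, $B=L^\infty_v$ with $v(x)=(1+|x|)^{-1}$, and $f(x)=x$. Then $f*g=f-\int yg(y)\,dy$, and the integral need not vanish.

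(c) *The dependence on $h$.* No single density serves all filters. Given $\delta$, take $\Omega=\{0\}$, $B=L^\infty(\mathbb R)$, $X=\delta\mathbb Z$, and $h$ with $\hat h(0)=\hat h(1/\delta)=1$. The function $\phi(x)=e^{2\pi ix/\delta}-1$ vanishes on $X$ and satisfies $\phi*h=\phi$. Thus $\phi_n=\phi$ for all $n$, and the series in (3.2) diverges.

For weighted $L^p$-spaces the theorem can be expressed in terms of sequences. Let $\ell^p_v$ be the space of all $(\lambda_i)$ with $(\lambda_iv(x_i))\in\ell^p(I)$.

**COROLLARY A.** *Let $X$ be $\delta(\Omega)$-dense and relatively separated. There is one linear map $\mathbf R$ such that, for all $1\le p\le\infty$ and all moderate $v$, it is bounded from $\ell^p_v$ to $L^p_v$. The samples of each $f\in(L^p_v)^\Omega$ lie in $\ell^p_v$, and $\mathbf R$ maps them to $f$.*

The next theorem is [FG1, Thm. 3.2] for band-limited $g$, the case stated in the abstract of that paper. It needs Wiener's lemma for $L^1_a$ [Rei, Chap. 1, §6.5]: *if $g\in L^1_a$ and $\hat g$ has no zero on a compact set $K$, then some $g_1\in L^1_a$ satisfies $\hat g_1\hat g=1$ on $K$.* This lemma is not used for Theorem 3.1.

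**THEOREM 3.2** (Series expansions). *Let $B$ be admissible of order $a$, and let $g\in L^1_a$ be band-limited with $\hat g\ne0$ on $\Omega$. Choose $g_1\in L^1_a$ with $\hat g_1\hat g=1$ near $\Omega$, and a band-limited $h\in L^1_a$ with $\hat h=1$ on $\operatorname{spec}g$. Let $\Psi$ be a $\delta$-PU with $0<\delta<\delta_0(h)$, where $\delta_0(h)$ is given by (4.3). For $f\in B^\Omega$ put*

$$f_0=f*g_1,\qquad f_{n+1}=(f_n-D_\Psi f_n)*h,\qquad c_i=\sum_{n=0}^\infty\langle f_n,\psi_i\rangle.$$

*Then*

$$f(x)=\sum_ic_i\,g(x-x_i), \tag{3.4}$$

*with absolute and locally uniform convergence. Moreover,*

$$\Big\|\,x\mapsto\sum_{|x_i-x|\le1}|c_i|\,\Big\|_B\le C\|f\|_B, \tag{3.5}$$

*where $C$ is independent of $f$ and $\Psi$.*

The left side of (3.5) is the norm of $\sum_ic_i\delta_{x_i}$ in the space called $MB$ in [FG1].

## 4. Proofs

Let $E(x)=e^{-|x|}$, which belongs to every $L^1_a$. Since $\big||z'|-|z|\big|\le|z'-z|$ and $|e^t-1|\le e^{|t|}-1$, we have

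$$|E(z')-E(z)|\le\big(e^{|z'-z|}-1\big)E(z)\qquad(z,z'\in\mathbb R^m). \tag{4.1}$$

**LEMMA 4.1.** (i) *Every band-limited $h\in L^1$ can be written as $h=k*E$, where $k$ belongs to each $L^1_a$ that contains $h$.*

(ii) *If $B$ is admissible and $u\in B$, then $u*E$ is continuous, and for every $\delta$-PU $\Psi$,*

$$|u*E-Sp_\Psi(u*E)|\le(e^\delta-1)\,|u|*E.$$

*Proof.* (i) The formula for the Poisson kernel [SW, Chap. I, Thm. 1.14] gives

$$\hat E(t)=c_m(1+4\pi^2|t|^2)^{-(m+1)/2},\qquad c_m>0.$$

Take $\chi\in C_c^\infty$ with $\chi=1$ on $\operatorname{spec}h$. Let $r$ be the Schwartz function with $\hat r=\chi/\hat E$, and put $k=h*r$. Then $\hat k\hat E=\hat h$, and $k\in L^1_a$ whenever $h\in L^1_a$.

(ii) Put $F=u*E$ and $U=|u|*E$. Apply (4.1) with $z=x-y$ and $z'=x'-y$, and integrate against $|u(y)|\,dy$. This gives

$$U(x')\le e^{|x'-x|}U(x),\qquad|F(x')-F(x)|\le\big(e^{|x'-x|}-1\big)U(x). \tag{4.2}$$

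Since $U$ is finite a.e., the first inequality makes it finite everywhere. Thus $F$ is defined everywhere, and the second inequality shows that it is continuous. Now take $x'=x_i$ in the second inequality, multiply by $\psi_i(x)$, and sum over $i$. ∎

*Proof of Theorem 3.1.* Write $h=k*E$ as in Lemma 4.1, and put

$$H=|k|*E,\qquad\delta_0(h)=\log\big(1+\|H\|_1^{-1}\big). \tag{4.3}$$

Then $H\in L^1_a$, and $\theta=e^\delta-1$ satisfies $\theta\|H\|_1<1$. Let $T\phi=\phi*h-Sp_\Psi(\phi*h)$, so that $\phi_n=T^n\phi$. Lemma 4.1(ii) with $u=\phi*k$ gives

$$|T\phi|\le\theta\,|\phi|*H. \tag{4.4}$$

Hence $T$ is bounded on $B$, and $|T^n\phi|\le\theta^n|\phi|*H^{*n}$ for $n\ge1$.

By dominated convergence there is $\varepsilon\in(0,1]$ with

$$q:=\theta\int H(x)(1+\varepsilon|x|)^a\,dx<1.$$

The weight $(1+\varepsilon|x|)^a$ is submultiplicative and is at least $\varepsilon^a(1+|x|)^a$. Therefore $\theta^n\|H^{*n}\|_{1,a}\le\varepsilon^{-a}q^n$, and (B2) and (B3′) give

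$$\|T^n\phi\|_B\le C_B\,\varepsilon^{-a}q^n\|\phi\|_B\qquad(n\ge1). \tag{4.5}$$

Summing over $n$ and convolving with $g$ proves (i). The assertion about the range is (2.1).

Now let $f\in B^\Omega$. The open set $\{\hat g\ne0\}$ contains $\Omega$, and $\hat h=1$ on it. So $f*h=f$ by (2.2). Thus $Sp_\Psi f=f-Tf\in B$, and

$$\sum_{n<N}T^nSp_\Psi f=f-T^Nf.$$

Together with (4.5), this proves (3.3) and $\mathbf B(Sp_\Psi f)=f*g$. If $\hat g=1$ near $\Omega$, then $f*g=f$ by (2.2). ∎

*Remark 4.1.* The paragraph involving $\varepsilon$ serves only to make the density independent of $B$. If $\delta$ may depend on $a$ and $C_B$, as in the proof of [FG1], that paragraph can be omitted. Indeed, (4.4) already gives $\|T\|\le(e^\delta-1)C_B\|H\|_{1,a}$, which is less than $1$ for small $\delta$.

*Proof of Corollary A.* Put $\delta=\delta(\Omega)$ and use the Schwartz pair $g,h$ chosen after Theorem 3.1. Enumerate $X$, and let $\psi_i$ be the indicator function of the part of $K_\delta(x_i)$ not covered by earlier balls. Define

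$$\mathbf R\big((\lambda_i)\big)=\mathbf B\Big(\sum_i\lambda_i\psi_i\Big).$$

On $K_\delta(x_i)$ the weight $v$ is comparable to $v(x_i)$, uniformly in $i$. Hence $(\lambda_i)\mapsto\sum_i\lambda_i\psi_i$ is bounded from $\ell^p_v$ to $L^p_v$, and so is $\mathbf R$.

For $f\in(L^p_v)^\Omega$ we have $f=(f*k)*E$. With $U=|f*k|*E\in L^p_v$, the first inequality in (4.2) gives $|f(x_i)|\le e^\delta U(x)$ for $x\in K_\delta(x_i)$. These balls have bounded overlap, so the samples lie in $\ell^p_v$. Their image under $\mathbf R$ is $\mathbf B(Sp_\Psi f)=f$. ∎

For the expansions we use (4.1) in the other variable.

**LEMMA 4.2.** *If $B$ is admissible, $u\in B$, and $\Psi$ is a $\delta$-PU, then*

$$\sum_i|\langle u,\psi_i\rangle|\,E(x-x_i)\le e^\delta(|u|*E)(x) \tag{4.6}$$

*and*

$$|(u-D_\Psi u)*E|\le(e^\delta-1)\,|u|*E. \tag{4.7}$$

*Proof.* Whenever $\psi_i(y)\ne0$, (4.1) gives

$$E(x-x_i)\le e^\delta E(x-y),\qquad|E(x-x_i)-E(x-y)|\le(e^\delta-1)E(x-y).$$

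Multiply by $|u(y)|\psi_i(y)$, integrate in $y$, and sum over $i$. ∎

*Proof of Theorem 3.2.* Define $k,H,\theta$ as before, and let $T'u=(u-D_\Psi u)*h$. Since $h=E*k$, inequality (4.7) gives

$$|T'u|\le\theta\,|u|*H.$$

Here and below, (4.6) justifies regrouping the convolutions that involve $D_\Psi$. This is the same bound as (4.4), so (4.5) holds for $T'$.

Consequently $F=\sum_nf_n$ converges in $B$, with $\|F\|_B\le C\|f\|_B$ and $F-T'F=f_0$. By (B1), $c_i=\langle F,\psi_i\rangle$. Convolving $F-T'F=f_0$ with $g$, and using $h*g=g$ and (2.2), we obtain

$$(D_\Psi F)*g=f*g_1*g=f.$$

This is (3.4) almost everywhere.

To prove the stated convergence, put $G=|g*k|*E$. Since $g=(g*k)*E$, we have for all $x,x'$

$$|g(x-x_i)|\le G(x-x_i)\le e^{|x-x'|}G(x'-x_i).$$

By (4.6), $\sum_i|c_i|G(x'-x_i)\le e^\delta(|F|*G)(x')$, which is finite for some $x'$. So the series (3.4) converges absolutely and locally uniformly. By continuity it equals $f$ everywhere.

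Finally, $eE(x-x_i)\ge1$ when $|x-x_i|\le1$. Hence (4.6) bounds the function in (3.5) by $e^{1+\delta}|F|*E$, and (3.5) follows from (B2) and (B3′). ∎
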